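# A Short Proof of the VC Dimension Bound for First Order Horn Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias and Khardon showed that first order Horn expressions with $c$ clauses, each having at most $l$ literals and $t$ distinct terms, have VC dimension $\tilde\Theta(cl+ct)$. This holds for learning from interpretations and for learning from entailment, even when the clauses are range restricted and constrained. We give a short, self-contained proof. We construct one family of clauses in which implication is set inclusion, and this family yields both summands of the lower bound in both learning models. The proof needs only one function symbol and three predicates.

**Keywords:** Inductive Logic Programming, Horn Expressions, VC-Dimension, Learning from Interpretations, Learning from Entailment

## 1. Introduction

Complexity bounds in Inductive Logic Programming are stated in terms of many different syntactic parameters. Arias and Khardon (2006) identified three that govern Horn expressions over a fixed signature: the number $c$ of clauses, the number $l$ of literals per clause, and the number $t$ of distinct terms per clause. Their main theorem says that the VC dimension is $\tilde\Theta(cl+ct)$, whether the examples are interpretations or clauses. The upper bound is a matter of counting, and the work lies in the lower bound.

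The propositional case suggests what a proof should look like. The conjunction of a set $S$ of propositions holds in the assignment that makes only $d$ false exactly when $d\notin S$. Monotone conjunctions therefore shatter these assignments. With $c$ conjunctions, one gives each conjunction its own group of examples; compare the bound for monotone DNF of Littlestone (1988). This paper shows that the same argument proves the whole first order theorem.

Earlier work treated literals and terms separately. Khardon (1999) gave a VC dimension construction for function free Horn expressions. Arimura et al. (1997) proved query lower bounds for unions of first order terms. The proof of Arias and Khardon, the only one we know of for the full theorem, takes eight lemmas. For the summand $cl$ it adapts Khardon's construction, using examples that each omit one atom. For the summand $ct$ it needs two further constructions. With interpretations, a term stores a table of bit vectors and the function mappings perform a lookup in that table. With entailment, the leaves of a term are chosen to be variables or constants. The entailment case also uses a result of Gottlob (1987) to pass from implication to subsumption.

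We retain several devices from that proof: omitted atoms, a guard term that fixes the values of variables, a tag for each clause, a default object $*$, and leaves that may or may not be instantiated. We also use the standard idea of reading a conjunction of atoms as a structure (Chandra and Merlin, 1977).

The simplification has two sources. First, instantiating a variable and adding an atom are independent ways to weaken a clause, so each can play the part of a proposition in a single construction. Second, the structure read off an example clause is both an example for learning from interpretations and a countermodel for learning from entailment. As a result one lemma suffices, and neither the table lookup nor Gottlob's result is needed.

Section 2 fixes notation, Section 3 proves the theorem, and Section 4 concludes.

## 2. Preliminaries

A *clause* is a universally quantified disjunction of literals. It is *Horn* if at most one literal is positive, and a conjunction of Horn clauses is a *Horn expression*. We write clauses as implications from an antecedent to a consequent. The terms of a clause always include subterms and variables, and a repeated term is counted once. A clause is *range restricted and constrained* when exactly the same terms occur in its antecedent and in its consequent.

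Let $\mathcal H^{\le c,t,l}$ be the class of Horn expressions with at most $c$ clauses, each with at most $t$ terms and at most $l$ literals. Let $\mathcal R^{\le c,t,l}$ be the subclass in which all clauses are range restricted and constrained.

In *learning from interpretations*, an example is an interpretation $I$, and it is positive for $H$ if $I\models H$. In *learning from entailment*, an example is a clause $C$, and it is positive for $H$ if $H\models C$. A class *shatters* a set of examples if its members label that set in all possible ways. The largest size of a shattered set is the *VC dimension* of the class, written $VCDim$.

The signature is finite and fixed, and constants in asymptotic notation may depend on it. Logarithms are to base 2. We write $a$ for the largest arity of a predicate.

For the lower bound we assume a function symbol $f$ of arity at least 2 and three distinct predicates $P,Q,R$ of positive arity, chosen so that $Q$ has arity $a$. The signature used by Arias and Khardon, with nine function symbols and four predicates, contains such symbols. By repeating the last argument, which creates no additional terms, we treat $f$ as binary and $P,R$ as unary.

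## 3. The VC dimension of first order Horn expressions

We begin with the upper bound, whose counting argument is that of Arias and Khardon.

**THEOREM 1.** *For $t\ge2$, in both learning models, $VCDim(\mathcal H^{\le c,t,l})=O((cl+ct)\log t)$.*

*Proof.* Suppose there are $p$ predicates and $q$ function symbols, all of arity at most $b$. Number the terms of a clause using $1,\dots,t$. Each number is unused, names a variable, or names a function symbol applied to numbered terms. Each of $l$ places for literals is unused or holds a signed predicate applied to numbered terms. These data determine the clause up to renaming of variables, so there are at most
$$M=(2+qt^b)^t(1+2pt^b)^l$$
inequivalent clauses, and at most $(M+1)^c$ inequivalent expressions. Shattering $m$ examples requires $2^m$ inequivalent expressions. Hence $m\le c\log(M+1)=O((cl+ct)\log t)$. □

### 3.1. Clauses ordered by inclusion

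Fix $n\ge1$ and disjoint sets of variables $X=\{x_1,\dots,x_n\}$ and $Z=\{z_1,\dots,z_n\}$. Let $\mathcal A$ be any subset of the $n^a$ atoms with predicate $Q$ and arguments in $X$. The set
$$D=Z\cup\mathcal A$$
will play the part of the propositions.

Fix a binary tree with $3n$ leaves and $3n-1$ internal nodes. Write $\langle s_1,\dots,s_{3n}\rangle$ for the term that has $f$ at each internal node and $s_1,\dots,s_{3n}$ at the leaves, in order.

**Definition 1.** Let $u\in X^n$ and $S\subseteq D$. For $z\in Z$, put $z^S=x_1$ if $z\in S$, and $z^S=z$ otherwise. Define
$$\tau_{u,S}=\langle x_1,\dots,x_n,\ \ u_1,\dots,u_n,\ \ z_1^S,\dots,z_n^S\rangle,$$
$$C_{u,S}\ =\ \Big(P(\tau_{u,S})\wedge\bigwedge_{A\in S\cap\mathcal A}A\Big)\rightarrow R(\tau_{u,S}).$$

The terms on either side of $C_{u,S}$ are exactly the subterms of $\tau_{u,S}$, so the clause is range restricted and constrained. It has at most $2n+(3n-1)<5n$ terms and at most $|\mathcal A|+2$ literals.

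**Definition 2.** The objects of the interpretation $I_{u,S}$ are the subterms of $\tau_{u,S}$, including its variables, and one extra object $*$. Each function symbol $g$ maps $(s_1,\dots,s_k)$ to the term $g(s_1,\dots,s_k)$ if this term is an object, and to $*$ otherwise. The true atoms are exactly those in the antecedent of $C_{u,S}$.

If each variable of $C_{u,S}$ is assigned to itself, then each of its terms evaluates to itself. The antecedent is then true and the consequent false, so
$$I_{u,S}\not\models C_{u,S}.\tag{1}$$

**LEMMA 2.** *For $u,v\in X^n$ and $S,T\subseteq D$, the following are equivalent:*

(i) *$u=v$ and $S\subseteq T$;*

(ii) *$C_{u,S}\models C_{v,T}$;*

(iii) *$I_{v,T}\not\models C_{u,S}$.*

*Proof.* (i)⇒(ii). Substitute $x_1$ for each variable in $(T\setminus S)\cap Z$. Every literal of $C_{u,S}$ becomes a literal of $C_{v,T}$.

(ii)⇒(iii). By (1), $I_{v,T}$ falsifies $C_{v,T}$, so it falsifies every clause that entails $C_{v,T}$.

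(iii)⇒(i). Take an assignment that makes the antecedent of $C_{u,S}$ true in $I_{v,T}$. The predicate $P$ holds only of the object $\tau_{v,T}$, so $\tau_{u,S}$ evaluates to $\tau_{v,T}$. By Definition 2, a term $f(r_1,r_2)$ evaluates to an object $f(s_1,s_2)$ only if $r_1$ evaluates to $s_1$ and $r_2$ to $s_2$. Descending the common tree, we see that each leaf of $\tau_{u,S}$ evaluates to the corresponding leaf of $\tau_{v,T}$.

The first $n$ leaves show that each $x_i$ evaluates to itself. The next $n$ leaves then give $u=v$. The last $n$ leaves show that $z^T=x_1$ for each $z\in S\cap Z$, so $z\in T$. Finally, each atom in $S\cap\mathcal A$ is true and its arguments evaluate to themselves, so it belongs to $T$. □

**Example 1.** Let $n=a=2$ and $u=(x_2,x_1)$, and let $\mathcal A$ consist of the atom $A=Q(x_1,x_2)$. Abbreviate $\langle x_1,x_2,x_2,x_1,s,s'\rangle$ by $[s,s']$. The clauses $C_{u,D\setminus\{d\}}$ are:

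- for $d=z_1$: $\ P([z_1,x_1])\wedge A\rightarrow R([z_1,x_1])$;
- for $d=z_2$: $\ P([x_1,z_2])\wedge A\rightarrow R([x_1,z_2])$;
- for $d=A$: $\ P([x_1,x_1])\rightarrow R([x_1,x_1])$.

The clause $C_{u,\{z_2\}}$, which is $P([z_1,x_1])\rightarrow R([z_1,x_1])$, entails the first and the third but not the second.

### 3.2. Learning from interpretations and from entailment

The propositional argument now applies to both models at once.

**THEOREM 3.** *Let $c\ge1$, $l\ge2$, $t\ge5$ and $n=\lfloor t/5\rfloor$. In both learning models,*
$$VCDim(\mathcal R^{\le c,t,l})\ \ge\ \min(c,n^n)\cdot\big(n+\min(l-2,n^a)\big).$$
*For $c\le2^t$ and $l\le t^a$, this is $\Omega(cl+ct)$.*

*Proof.* Choose $\mathcal A$ of size $\min(l-2,n^a)$ and $U\subseteq X^n$ of size $\min(c,n^n)$. There is one example for each pair $(v,d)\in U\times D$. It is $I_{v,D\setminus\{d\}}$ or $C_{v,D\setminus\{d\}}$, according to the model. Given $Y\subseteq U\times D$, put
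$$S_u=\{d\in D\mid (u,d)\notin Y\},\qquad H_Y=\bigwedge_{u\in U}C_{u,S_u}.$$
Then $H_Y\in\mathcal R^{\le c,t,l}$. Fix $(v,d)$ and let $T=D\setminus\{d\}$, so that $S_v\subseteq T$ if and only if $(v,d)\in Y$.

- If $(v,d)\in Y$, Lemma 2 applied to $C_{v,S_v}$ gives $I_{v,T}\not\models H_Y$ and $H_Y\models C_{v,T}$.
- If $(v,d)\notin Y$, condition (i) of Lemma 2 fails for every clause of $H_Y$, so $I_{v,T}\models H_Y$. By (1), this model of $H_Y$ shows that $H_Y\not\models C_{v,T}$.

Since $Y$ was arbitrary, the $|U||D|$ examples are distinct and shattered in each model. This proves the inequality.

For the last claim, $c\le2^t\le16\cdot32^n=O(n^n)$, so the first factor is $\Omega(c)$. The second factor is at least $n\ge t/9$. It is also at least $\min(l-1,n^a)\ge l/9^a$, and hence it is $\Omega(l+t)$. □

The remaining statements are the results of Arias and Khardon in their original form. The first combines their Theorems 14 and 19.

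**COROLLARY 4.** *Let $c\ge1$ and $2\le l\le t^a$. In both learning models, range restricted and constrained Horn expressions with at most $c$ clauses, each having at most $l$ literals and $t+\log c$ terms, have VC dimension $\Omega(cl+ct)$.*

*Proof.* Apply Theorem 3 with $t'=t+\lfloor\log c\rfloor$ in place of $t$, noting that $c\le2^{t'}$ and $l\le(t')^a$. The requirement $t'\ge5$ excludes only finitely many triples $(c,t,l)$. □

Theorems 1 and 3 together give their Corollaries 15 and 20.

**COROLLARY 5.** *For $c\le2^t$ and $2\le l\le t^a$, the classes $\mathcal R^{\le c,t,l}$ and $\mathcal H^{\le c,t,l}$ have VC dimension $\tilde\Theta(cl+ct)$ in both learning models.*

Maass and Turán (1992) proved that exactly learning a finite class of VC dimension $m$ takes $\Omega(m)$ membership and equivalence queries in the worst case. With Theorem 3 this gives Corollary 21 of Arias and Khardon.

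**COROLLARY 6.** *For $c\le2^t$ and $2\le l\le t^a$, exactly learning $\mathcal R^{\le c,t,l}$ in either model requires $\Omega(cl+ct)$ membership and equivalence queries.*

**Remark 1.** The conditions on $l$ and $c$ are those implicit in the original statements.

- The condition $l\le t^a$ is a hypothesis of Lemmas 11 and 16 of Arias and Khardon, on which their theorems rest. Some such condition is necessary, since $t$ terms give only $O(t^a)$ distinct literals.
- The condition $l\ge2$ is necessary because a range restricted and constrained clause with one literal has no terms.
- The condition $c\le2^t$ says that the allowance of terms is at least $\log c$, which their allowance of $t+\log c$ guarantees. Some bound on $c$ is necessary, since for fixed $t$ there are finitely many inequivalent clauses.

**Remark 2.** The examples in Theorem 3 are small. Each interpretation has at most $t$ objects, and each example clause belongs to $\mathcal R^{\le1,t,l}$. If the tree is balanced, all terms have depth $O(\log t)$. Our clauses contain variables, as the theorems allow, whereas the construction of Arias and Khardon for the summand $ct$ with interpretations is ground.

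## 4. Conclusions and future work

The VC dimension bound for first order Horn expressions follows from one fact: clauses with $t$ terms and $l\le t^a$ literals can imitate monotone conjunctions over $\Omega(t+l)$ propositions, in exponentially many independent copies. Lemma 2 establishes this for satisfaction and for entailment together, and the rest of the argument is propositional.

As in the original theorem, the upper and lower bounds differ by a factor of $O(\log t)$. It would be interesting to determine the exact order of the VC dimension, and whether it is the same in the two models.
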